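# Matrix Completion with False Edges: Statistical and Computational Limits on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study low-rank matrix completion from noisy entries when the similarity graphs on the rows and columns contain adversarially placed false edges. We ask how much is lost by not knowing which edges are false, and we answer in three parts. (1) For every pair of graphs, every rank and every sample size, the minimax root mean square error is within a polylogarithmic factor of the worst-case error of an oracle that is told the false edges. This holds even when the false edges far outnumber the observations. (2) Under the planted clique conjecture, polynomial-time estimators must lose a polynomial factor against this oracle, already for rank one and two paths. (3) Up to logarithms, this loss disappears when error is measured in mean absolute value and the edge discrepancies obey a convex budget. In that setting a spectral method with a new graph filter matches the oracle on every pair of graphs in polynomial time. No assumption is made on the condition number of the matrix or on the eigenvectors of the graphs.

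## 1. Introduction

Low-rank matrix completion asks for an $m\times n$ matrix $X_\star$ of rank $r$, given $N$ of its entries. Without further information, $N$ must be at least of order $r(m+n)$. In recommender systems and related applications one often also has a graph on the rows and a graph on the columns, whose edges are meant to join similar users or similar items. Such graphs make it possible to predict rows that were never observed, so they can reduce $N$ far below $m+n$.

These graphs are usually collected for other purposes, and some of their edges join dissimilar vertices. Wang et al. (2025) single out these *false edges* as a main weakness of Laplacian regularization. They propose the algorithm GSGD, built on the resolvent $(\mathrm{Id}+\lambda L)^{-1}$ of the Laplacian $L$, and observe that it is robust in experiments. Their theorem gives exact recovery from noiseless data. However, it requires at least order $r^2(m\vee n)$ entries, and the graphs improve this requirement by a factor of at most two. It leaves open how much of the value of a graph survives when $s$ of its edges are false.

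Two simple answers fail. The first is to absorb the false edges into the smoothness bound. On a path with $m$ vertices, a signal with one jump has only two values, while a Laplacian energy of order one allows order $\sqrt m$ independent bumps. The second is to try every set of $s$ edges and select one by validation. The usual bound then adds order $s\log(m+n)/N$ to the squared error, which says nothing once $s\ge N$. That is the typical situation when the sample is small and the graph is large.

Our main contributions are as follows.

1. **Statistically**, we prove that not knowing the false edges costs only a polylogarithmic factor in worst-case root mean square error (RMSE), on every pair of graphs (Theorem 2). The reason is structural. Every graph has a short list of repairs, one of which works for any given matrix, and the logarithm of its length is controlled by the oracle's own error (Theorem 1).

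2. **Computationally**, we show that this guarantee cannot be attained in polynomial time unless the planted clique conjecture fails (Theorem 3). The hard instances become easy once the false edges are revealed.

3. **Algorithmically**, we give a polynomial-time estimator whose mean absolute error (MAE) matches that of an oracle up to a factor $\log^{5/2}(mnN)$, for every pair of graphs and every convex budget on the edge discrepancies (Theorem 4). It also computes the minimax error, to within the same factor, from the graphs and budgets alone.

Section 2 presents the model and two estimators. Section 3 states the guarantees, and Section 4 concludes. All proofs are in the supplemental material.

### 1.1. Relevant Literature

#### 1.1.1. Matrix Completion with Graph Information

Kalofolias et al. (2014) and Rao et al. (2015) combine low rank with Laplacian penalties, and Koltchinskii and Rangel (2013) prove minimax bounds for smooth low-rank kernels under spectral assumptions on the graph. These works treat every edge as reliable. Ahn et al. (2018) obtain sharp thresholds for binary ratings when the graph is a stochastic block model, so that its errors are random. Strahl et al. (2020) remove contested edges with an EM procedure and report empirical gains. Yang and Ma (2026) analyze nonconvex completion with inexact feature subspaces. In their model one approximate subspace per side is given, whereas each choice of false edges defines a different space of smooth signals.

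#### 1.1.2. Piecewise Smooth Signals on Graphs

For a single, fully observed signal, Hütter and Rigollet (2016), Sadhanala et al. (2016), Padilla et al. (2018) and Fan and Guan (2018) study total variation and cut-size classes. Our problem has two graphs coupled by a rank constraint, and most vertices may carry no observation.

Our proofs use several known devices:

- region growing (Leighton and Rao 1999);
- the duality between routings and edge lengths from oblivious routing (Räcke 2008, Englert and Räcke 2009);
- Maurey's sampling argument (Pisier 1981);
- random projection combined with Lipschitz extension (Johnson and Lindenstrauss 1984);
- planted clique reductions for submatrix problems (Ma and Wu 2015, Brennan et al. 2019).

Filtering the data on both sides before a truncated SVD is the graph spectral initialization of Wang et al. (2025). To our knowledge, the comparison with an oracle on arbitrary graphs, the list of repairs and the filter of Section 2.2 are new.

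### 1.2. Notation

For a vector or matrix $Z$, $|Z|_q$ denotes the *normalized* norm: $|Z|_q^q$ is the average of the $q$-th powers of the absolute entries. Thus $|\cdot|_2$ measures RMSE and $|\cdot|_1$ measures MAE. The norms $\|\cdot\|$ (Euclidean), $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are unnormalized. Rows and columns are written $X_{i:}$ and $X_{:j}$. Clipping means truncating entries to $[-1,1]$. We set
$$p=\frac N{mn},\qquad \Lambda=\log_2(4mnN),\qquad \mathcal T=\{2^{-h}:h=0,1,\dots\}\cap[N^{-1/2},1].$$
The letters $c,C$ denote positive universal constants that may change between occurrences. Graphs are simple and need not be connected. Balls $\mathbb B(i,\rho)$ are closed.

## 2. Algorithm

Let $X_\star\in[-1,1]^{m\times n}$ have rank at most $r$, where $r\ge1$. We observe $N\ge2$ independent, identically distributed triples $(i_t,j_t,Y_t)$, where the position $(i_t,j_t)$ is uniform and
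$$|Y_t|\le1,\qquad \mathbb E[Y_t\mid i_t,j_t]=(X_\star)_{i_tj_t}.\tag{1}$$
Estimators may be randomized. Every supremum over matrices below also ranges over all noise laws allowed by (1).

We are given graphs $G_1=([m],E_1)$ and $G_2=([n],E_2)$. For $F\subseteq E_1$, the Laplacian energy outside $F$ is
$$\mathcal E_1^F(X)=\sum_{uv\in E_1\setminus F}|X_{u:}-X_{v:}|_2^2=\tfrac1n\operatorname{tr}(X^TL_{G_1-F}X).$$
The column energy $\mathcal E_2^F$ is defined in the same way. Fix smoothness levels $S_1,S_2\ge0$ and integers $s_1,s_2\ge0$.

**Definition 1 (Smoothness with false edges).** The class $\mathcal X(F_1,F_2)$ consists of the matrices in $[-1,1]^{m\times n}$ of rank at most $r$ with $\mathcal E_a^{F_a}(X)\le S_a$ for $a=1,2$.

**Definition 2 (Minimax and oracle errors).** With maxima over all $F_a\subseteq E_a$ such that $|F_a|\le s_a$, let
$$R^2=\inf_{\widehat X}\max_{F_1,F_2}\sup_{X_\star\in\mathcal X(F_1,F_2)}\mathbb E|\widehat X-X_\star|_2^2,\qquad R_\circ^2=\max_{F_1,F_2}\inf_{\widehat X}\sup_{X_\star\in\mathcal X(F_1,F_2)}\mathbb E|\widehat X-X_\star|_2^2 .$$

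The estimator in $R_\circ$ knows the false edges, and the estimator in $R$ does not.

### 2.1. Estimation from a List of Repairs

For $F\subseteq E_1$ put
$$\mathcal A_F=(\mathrm{Id}+\lambda L_{G_1-F})^{-1},\qquad \lambda=m\Lambda^8R_\circ^2/S_1 .$$
If $S_1=0$, take the limit $\lambda\to\infty$, which averages over the components of $G_1-F$. Define $\mathcal B_F$ likewise for the columns. These matrices are symmetric and doubly stochastic. We can therefore turn a sample from $X_\star$ into an exact sample from $\mathcal A_{F_1}X_\star\mathcal B_{F_2}$ by moving its position at random.

The lists $\mathcal F_1,\mathcal F_2$ and the constant $C_0\ge16$ below come from Theorem 1. Put $\kappa=(C_0\Lambda)^{-1/2}$.

**Algorithm 1 (List, filter and select).**

1. Use $\lfloor N/2\rfloor$ observations for training and the rest for validation.
2. For each $(F_1,F_2)\in\mathcal F_1\times\mathcal F_2$, generate $N$ synthetic observations independently, as follows.
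   - With probability $1-\kappa$, output a uniform position with value $0$.
   - Otherwise take the next training triple $(i,j,Y)$. Draw $i'$ from column $i$ of $\mathcal A_{F_1}$ and $j'$ from row $j$ of $\mathcal B_{F_2}$, and output $(i',j',Y)$.
3. Apply to these data an estimator with mean squared error at most $2R_\circ^2$ on $\mathcal X(F_1,F_2)$. Divide by $\kappa$ and clip to obtain the candidate for this pair. If the training data run out, the candidate is $0$. Each pair reuses the same training data.
4. Return the candidate with the smallest squared error on the validation data.

### 2.2. Convex Budgets and a New Graph Filter

Algorithm 1 is not efficient. For an efficient method, we charge each edge according to how false it is.

**Definition 3 (Convex budgets).** Let $\mathcal D_a\subseteq[0,2]^{E_a}$ be nonempty, compact and convex. For $\ell_a\in\mathcal D_a$, the class $\mathcal Y(\ell_1,\ell_2)$ consists of the matrices in $[-1,1]^{m\times n}$ of rank at most $r$ with
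$$|X_{u:}-X_{v:}|_1\le\ell_1(uv)\quad(uv\in E_1),\qquad |X_{:u}-X_{:v}|_1\le\ell_2(uv)\quad(uv\in E_2).$$
The error of an oracle that knows $\ell_1$ and $\ell_2$ is
$$M_\circ=\sup_{\ell_1,\ell_2}\inf_{\widehat X}\sup_{X_\star\in\mathcal Y(\ell_1,\ell_2)}\mathbb E|\widehat X-X_\star|_1 .$$

For example, every matrix in Definition 2 is covered by
$$\mathcal D_a=\{\ell\in[0,2]^{E_a}:\ \ell=\ell'+\ell'',\ \|\ell'\|^2\le S_a,\ \|\ell''\|_1\le2s_a\}.\tag{2}$$
Budgets at each vertex and edge-specific levels of trust are also convex.

We now build a row filter from edge lengths $\ell$ and an accuracy $\epsilon$. Balls refer to the shortest-path distance for $\ell$.

**Definition 4 (Routed filter).** For $k=m,m-1,\dots,1$, choose among the $k$ unprocessed rows a row $i$ that maximizes $|\mathbb B(i,\epsilon m/k)|$. Assign it this ball $\mathcal N_i$ and mark it processed. Let $P_{ij}=\mathbb 1\{j\in\mathcal N_i\}/|\mathcal N_i|$.

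- The *filter* is $A=PD^{-1}(\mathrm{Id}+P^T)$, where $D=\mathrm{Id}+\operatorname{diag}(P^T\mathbf 1)$.
- The *load* of an edge $e$ is $z_e=\frac1m\sum_{i,j}P_{ij}\mathbb 1\{e\in\gamma_{ij}\}$, where $\gamma_{ij}$ is a simple shortest path from $i$ to $j\in\mathcal N_i$.
- A *class of scale* $b\in\{1,2,4,\dots\}$ is a nonempty set of the form $\{i:b\le|\mathcal N_i|<2b\}$.

Passing from $P$ to $A$ prevents any one row from influencing too many others.

**Proposition 1.** *The matrix $A$ is nonnegative, has row sums $1$ and column sums at most $2$, and satisfies $A_{ik}\le2/|\mathcal N_i|$. Moreover, $\langle z,\ell\rangle\le\Lambda\epsilon$. If $|X_{u:}-X_{v:}|_1\le\ell^*(uv)$ on all edges, then $|X-AX|_1\le2\langle z,\ell^*\rangle$.*

### 2.3. Blockwise Graph Spectral Estimation

The true discrepancies $\ell^*$ are unknown. The bias bound is linear in them, so we can control it for all $\ell^*\in\mathcal D_1$ by repeatedly lengthening heavily loaded edges. The stochastic error is described by
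$$\sigma^2(k_1,b_1,k_2,b_2)=\min\Big\{1,\ \frac1{pb_1b_2},\ \frac rp\Big(\frac1{k_1b_2}+\frac1{k_2b_1}\Big)\Big\},\qquad \omega=\frac{k_1k_2}{mn}\,\sigma .\tag{3}$$
In each of $k_1$ and $k_2$, the function $\sigma$ is nonincreasing and $\omega$ is nondecreasing.

**Algorithm 2 (Routed spectral estimator).**

1. For each $\epsilon\in\mathcal T$, set $T=\lceil m^4/\epsilon^2\rceil$ and start at any $\ell^1\in\mathcal D_1$. For $t=1,\dots,T$, compute the filter and the load $z^t$ of $(\ell^t,\epsilon)$. Let $\ell^{t+1}$ be the Euclidean projection of $\ell^t+2z^t/\sqrt T$ onto $\mathcal D_1$. Do the same for the columns, with $n$ and $\mathcal D_2$.
2. Let $W(\epsilon)$ be the largest value of $\omega(|I|,b_1,|J|,b_2)$ over the row classes $I$ and column classes $J$ of all these filters, where $b_1,b_2$ are their scales. Choose $\epsilon$ to minimize $\Theta(\epsilon)=\Lambda\epsilon+\Lambda^{5/2}W(\epsilon)$.
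3. For this $\epsilon$, draw a row filter $A$ and a column filter $B$ uniformly from those computed.
4. Let $\widehat Y=p^{-1}\sum_tY_te_{i_t}e_{j_t}^T$. For each class $I$ of $A$ and each class $J$ of $B$, let $\widehat X_{IJ}$ be the clipped top-$r$ SVD of $(A\widehat YB^T)_{IJ}$.

The algorithm uses $\operatorname{poly}(m,n,N)$ arithmetic operations, SVDs and projections onto $\mathcal D_a$. For (2), each projection is a second-order cone program. Only the last step uses the observations.

## 3. Theoretical Analysis

We begin with the structural result behind Algorithm 1. It applies to matrices of any rank.

**Theorem 1 (A short list of repairs).** *There is a family $\mathcal F_1$ of subsets of $E_1$, each of size at most $s_1$, with*
$$\log|\mathcal F_1|\le C\Lambda^9NR_\circ^2$$
*and the following property. Let $X\in[-1,1]^{m\times n}$ satisfy $\mathcal E_1^{F_0}(X)\le S_1$ for some $F_0$ with $|F_0|\le s_1$. Then some $F\in\mathcal F_1$ satisfies*
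$$|X-\mathcal A_FX|_2^2\le C\Lambda^9R_\circ^2,\qquad \mathcal E_1^F(\mathcal A_FX)\le C_0\Lambda S_1,$$
*where $C_0\ge16$ is universal. The same holds for the columns, with a family $\mathcal F_2$.*

The repair $F$ need not resemble $F_0$, so the false edges never have to be identified. This leads to our main result.

**Theorem 2 (The statistical price of false edges).** *For all graphs $G_1,G_2$ and all $r,N,s_1,s_2,S_1,S_2$,*
$$R_\circ\le R\le C\Lambda^{9/2}R_\circ ,$$
*and Algorithm 1 attains the upper bound.*

Thus any error bound for reliable graphs transfers to graphs with false edges, after maximizing over the deleted edges. Here is an explicit instance. For a graph $H$ on $\nu$ vertices, let
$$\Phi(H,S)=\min_{U,k}\Big\{1-\frac{|U|}\nu+\frac{rk}N+\frac S{\nu\,\lambda_{k+1}(H[U])}\Big\}.$$
Here $\lambda_1\le\lambda_2\le\cdots$ are the Laplacian eigenvalues of the induced subgraph, and $\lambda_{|U|+1}=\infty$. The minimum is over vertex sets $U$ and $1\le k\le|U|$ with $\lambda_{k+1}>0$.

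**Corollary 1.** $\displaystyle R^2\le C\Lambda^{10}\sum_{a=1,2}\ \max_{|F|\le s_a}\Phi(G_a-F,S_a).$

**Remark 1.** Suppose $S_1=0$ and $G_1$ has a spanning subgraph with $k$ components, each of edge expansion at least $h$. Deleting $s_1$ edges leaves at most $2s_1/h$ vertices outside the majority pieces of these components. The row term is then at most $rk/N+2s_1/(hm)$. So order $rk$ observations tolerate order $hm$ false edges, up to logarithms.

**Remark 2.** The benchmark $R_\circ$ is the oracle's error at the worst placement of the false edges, and it cannot be replaced by the error at the actual placement. For instance, let $G_1$ be complete and let the false edges form a bisection. They reveal two groups of equal rows, while the graph alone reveals nothing. On the other hand, the parameters $r,s_a,S_a$ need not be known exactly. If they lie in a known grid of size $\operatorname{poly}(mnN)$, pooling the candidates with the weights of Lemma 4 gives the same bound.

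We turn to computation. We use the *planted clique conjecture* in the following form. For fixed $\eta\in(0,1/2)$ and $k=\lceil m^{1/2-\eta}\rceil$, no randomized polynomial-time test distinguishes, with error probabilities tending to zero, the random graph $G(2m,1/2)$ from the same graph with a uniformly placed $k$-clique.

**Theorem 3 (The computational price of false edges).** *Let $G_1=G_2$ be the path on $m$ vertices. Let $r=1$, $S_1=S_2=0$, $s_1=s_2=2k$ and $N=m^2$, with $k$ as above. If the false edges are revealed, a polynomial-time estimator has RMSE at most $C\Lambda\sqrt k/m$. If they are hidden and the conjecture holds, no polynomial-time estimator has worst-case RMSE $o(k/(\Lambda m))$.*

Together with Theorem 2, this gives a gap of $m^{1/4-\eta/2}$, up to logarithms, between efficient and unrestricted estimators. For MAE and convex budgets there is no polynomial gap on any pair of graphs.

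**Theorem 4 (Matching the oracle in polynomial time).** *For all graphs and convex budgets, all $\ell_a\in\mathcal D_a$ and all $X_\star\in\mathcal Y(\ell_1,\ell_2)$, Algorithm 2 satisfies*
$$\mathbb E|\widehat X-X_\star|_1\le C\,\Theta_*,\qquad\text{where}\quad\Theta_*:=1\wedge\min_{\epsilon\in\mathcal T}\Theta(\epsilon)\le C\Lambda^{5/2}M_\circ .$$

In particular, $cM_\circ\le\Theta_*\le C\Lambda^{5/2}M_\circ$. So $\Theta_*$ measures the quality of the graphs and budgets, and it can be computed before any entry is observed.

The convex budget (2) allows more matrices than Definition 1 does. When real edges join equal rows and columns, the resulting loss is at most polynomial in the accuracy.

**Corollary 2.** *If $S_1=S_2=0$, then Algorithm 2 with the budgets (2) has MAE at most $C\Lambda^{5/2}R_\circ^{1/3}$ on every class $\mathcal X(F_1,F_2)$ with $|F_a|\le s_a$.*

Since $|\widehat X-X_\star|_2^2\le2|\widehat X-X_\star|_1$, the efficient estimator is consistent in RMSE whenever $R_\circ=o(\Lambda^{-15/2})$.

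## 4. Conclusions

On every pair of graphs, hiding the false edges changes the minimax RMSE by at most a polylogarithmic factor. Under the planted clique conjecture, it can change the error attainable in polynomial time by a polynomial factor. For MAE and convex budgets, a filter computed from the graphs alone matches the oracle up to logarithms.

These results concern approximate recovery under bounded noise of constant order, and the logarithmic exponents have not been optimized. Two questions remain open. One is the analogue of Theorem 2 for vanishing noise. The other is whether an efficient estimator can satisfy a bound like Corollary 2 when $S_a$ and $s_a$ are both positive.

---

# Supplemental Material

Section B states six technical lemmas, whose proofs are collected at the end.

## A. Proof of Proposition 1

Let $w_j=\sum_iP_{ij}$. Then
$$A_{ik}=\sum_j\frac{P_{ij}}{1+w_j}\big(\mathbb 1\{j=k\}+P_{kj}\big).$$
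The bracket sums to $1+w_j$ over $k$ and to $2$ over $j$. This gives the row sums, the column sums and the entry bound.

The row processed at step $k$ uses paths of length at most $\epsilon m/k$. Hence $\langle z,\ell\rangle\le\epsilon\sum_{k\le m}1/k\le\Lambda\epsilon$.

Let $\delta(i,j)=|X_{i:}-X_{j:}|_1$. Inserting $\delta(i,k)\le\delta(i,j)+\delta(j,k)$ into the formula for $A_{ik}$ gives
$$m|X-AX|_1\le\sum_{i,k}A_{ik}\delta(i,k)\le\sum_{i,j}P_{ij}\delta(i,j)+\sum_{j,k}\frac{w_j}{1+w_j}P_{kj}\delta(j,k)\le2\sum_{i,j}P_{ij}\delta(i,j).$$
Finally, $\delta(i,j)\le\sum_{e\in\gamma_{ij}}\ell^*(e)$, so the right side is at most $2m\langle z,\ell^*\rangle$. ∎

## B. Technical Lemmas

**Lemma 1 (Assouad's bound).** *Let the $m\times n$ matrices $\Delta_1,\dots,\Delta_K$ have disjoint supports and entries in $[-\frac12,\frac12]$, and suppose $N|\Delta_k|_2^2\le1$ for all $k$. For $q\in\{1,2\}$, every estimator has $\mathbb E|\widehat X-X_\star|_q^q\ge c\sum_k|\Delta_k|_q^q$ for some $X_\star=\sum_k\pm\Delta_k$.*

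Taking one constant matrix gives
$$R_\circ\ge cN^{-1/2},\qquad M_\circ\ge cN^{-1/2}.\tag{4}$$

A *bump family* is a family of nonzero, disjointly supported functions $\phi_a$ with values in $[0,1]$. Its *mass* is $\sum_{a,i}\phi_a(i)$.

**Lemma 2 (Bumps).** *Let $d$ be a pseudometric on $[m]$, possibly with infinite values, and let $\rho>0$. Suppose $k$ points satisfy $|\mathbb B(i,\rho)|\le b$. Then there is a bump family with supports of size at most $b$ such that $\sum_a\phi_a=1$ on at least $k/2$ points and*
$$\sum_a|\phi_a(u)-\phi_a(v)|\le4\Lambda\,d(u,v)/\rho\qquad\text{for all }u,v.$$

**Lemma 3 (Thinning).** *Suppose finitely many items have weights in $(0,b]$ with total $w$, and nonnegative costs with total at most $\Gamma$, where $\Gamma\ge1$. Then some subfamily has cost at most $1$ and weight at least $w/\Gamma-b$.*

**Lemma 4 (Selection).** *Let $Z_k\in[-1,1]^{m\times n}$ be finitely many fixed matrices, with positive weights $\pi_k$ summing to one. Given at least $N/2$ observations, choose $\hat k$ to minimize the average squared residual plus $C\log(1/\pi_k)/N$. Then*
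$$\mathbb E|Z_{\hat k}-X_\star|_2^2\le C\min_k\big\{|Z_k-X_\star|_2^2+(1+\log(1/\pi_k))/N\big\}.$$

**Lemma 5 (One block).** *Let $A,B$ be nonnegative, with row sums $1$ and column sums at most $2$. Suppose the rows of $A$ in $I$ have entries at most $2/b_1$, and the rows of $B$ in $J$ have entries at most $2/b_2$. Then the clipped top-$r$ SVD $\widehat X_{IJ}$ of $(A\widehat YB^T)_{IJ}$ satisfies*
$$\mathbb E\|\widehat X_{IJ}-(AX_\star B^T)_{IJ}\|_F^2\le C\Lambda\,|I||J|\,\sigma^2(|I|,b_1,|J|,b_2).$$

**Lemma 6 (Products of bumps).** *Let $(\phi_a)$ and $(\psi_{a'})$ be bump families on the rows and columns, with masses $\mu_1,\mu_2$ and supports of size at most $2b_1,2b_2$. Let $0<\alpha\le\sigma(\mu_1,b_1,\mu_2,b_2)/4$. Then every estimator has MAE at least $c\alpha\mu_1\mu_2/(mn)$ on some matrix of rank at most $r$ of the form $\alpha\sum_{a,a'}\pm\phi_a\psi_{a'}^T$.*

## C. Proof of Theorem 1

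Write $s=s_1$ and $S=S_1$. Let $\mathcal K$ be the set of $f\in[-1,1]^m$ such that
$$\sum_{uv\in E_1\setminus F}(f_u-f_v)^2\le S\quad\text{for some }F\text{ with }|F|\le s.$$
For such $f$ and $F$, the matrix $f\mathbf 1^T$ lies in $\mathcal X(F,\emptyset)$.

The proof has three steps. We find neighborhoods that are reliable for all of $\mathcal K$ at once. We use them to encode each $f\in\mathcal K$ with few bits. We then pass from vectors to matrices.

### C.1. Neighborhoods That Survive Every Choice of False Edges

**Lemma 7.** *For every $\tau\in(0,1]$ and integer $b\in[1,m]$, there is a row-stochastic matrix $P$ with entries at most $1/b$ such that every $f\in\mathcal K$ satisfies*
$$\frac1m\sum_{i,j}P_{ij}\mathbb 1\{|f_i-f_j|>\tau\}\le C\Lambda^4R_\circ^2\Big(\frac1{\tau^2}+\frac{Nb}m\Big).\tag{5}$$

*Proof.* The left side is linear in $P$ and depends on $f$ through finitely many patterns. By von Neumann's minimax theorem, it suffices to fix a finitely supported distribution on $\mathcal K$ and find a $P$ for which (5) holds on average.

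Let $q_{ij}=\Pr(|f_i-f_j|>\tau)$ under this distribution, and let $q_i$ be the $b$-th smallest of $q_{i1},\dots,q_{im}$. Let row $i$ of $P$ be uniform on $b$ indices with the smallest values. The average of the left side of (5) is then at most $\frac1m\sum_iq_i$. Since $\sum_{k\le m}1/k\le\Lambda$, it suffices to show that the $k$-th largest value $q$ among the $q_i$ satisfies
$$\frac{kq}m\le C\Lambda^3R_\circ^2\Big(\frac1{\tau^2}+\frac{Nb}m\Big).\tag{6}$$

Assume $q>0$. Draw $T=\lceil3\Lambda/q\rceil\le4\Lambda/q$ independent functions $f^1,\dots,f^T$ from the distribution, and put $d(i,j)=\max_t|f^t_i-f^t_j|$. Since $m^2(1-q)^T<1$, we can fix a draw in which $d(i,j)>\tau$ whenever $q_{ij}\ge q$. Each of the $k$ rows with the largest $q_i$ then has $|\mathbb B(i,\tau)|<b$. Let $F^*$ be the union of the sets of false edges of the $f^t$. Then
$$|F^*|\le Ts,\qquad\sum_{uv\in E_1\setminus F^*}d(u,v)^2\le TS .$$

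Take the bump family of Lemma 2 with $\rho=\tau$. It may exceed both budgets by a factor of order $T$, so we thin it. Put $\alpha=\tau/(8\Lambda)$. Let $x_a$ count the edges of $F^*$ that touch the support of $\phi_a$, and let
$$y_a=2\alpha^2\sum_{uv\in E_1\setminus F^*}(\phi_a(u)-\phi_a(v))^2 .$$
Then $\sum_ax_a\le2Ts$ and $\sum_ay_a\le TS/2$. Give bump $a$ the cost $x_a/s+y_a/S$, with $0/0=0$, and the weight $\sum_i\phi_a(i)^2\le b$. The total cost is at most $3T$ and the total weight is at least $k/2$. Lemma 3 gives a subfamily of cost at most $1$ and weight at least $k/(6T)-b$.

Let $F$ consist of the edges of $F^*$ that touch the support of a bump in this subfamily, so that $|F|\le s$. Let $\alpha'=\alpha\wedge\sqrt{m/(Nb)}$, and consider any signed sum $\alpha'\sum\pm\phi_a$ over the subfamily. Edges of $F^*\setminus F$ contribute nothing to its energy. At most two bumps touch any edge, so edges outside $F^*$ contribute at most $\sum y_a\le S$.

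Hence all signed sums of the matrices $\Delta_a=\alpha'\phi_a\mathbf 1^T$ lie in the single class $\mathcal X(F,\emptyset)$. Also $N|\Delta_a|_2^2\le1$. Lemma 1 gives $R_\circ^2\ge c\alpha'^2(k/(6T)-b)/m$, that is,
$$\frac k{6Tm}\le CR_\circ^2\Big(\frac{\Lambda^2}{\tau^2}+\frac{Nb}m\Big)+\frac bm .$$
By (4), $b/m\le CR_\circ^2Nb/m$. Now $T\le4\Lambda/q$ yields (6). ∎

### C.2. Encoding a Vector by Medians

**Lemma 8.** *The set $\mathcal K$ can be partitioned into at most $\exp(C\Lambda^8NR_\circ^2)$ cells such that $|f-f'|_2^2\le C\Lambda^7R_\circ^2$ whenever $f$ and $f'$ lie in the same cell.*

*Proof.* Fix $\tau\in\mathcal T$ and the grid $\tau\mathbb Z\cap[-1,1]$. Let $b_0$ be the largest power of two not exceeding $m$, and put $b_t=2^{-t}b_0$. Stop at the first index $t_*$ with $b_{t_*}\le1\vee m/(N\tau^2)$. Then $t_*+2\le\Lambda$. Let $P^t$ be given by Lemma 7 for $(\tau,b_t)$, and take $P^t=\mathrm{Id}$ if $b_t=1$.

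For $f\in\mathcal K$, define the exceptional sets
$$Z_t=\Big\{i:\sum_jP^t_{ij}\mathbb 1\{|f_i-f_j|>\tau\}>\tfrac14\Big\}.$$
By (5), Markov's inequality and the choice of $t_*$,
$$|Z_t|\le C\Lambda^4NR_\circ^2\,b_t\quad(t<t_*),\qquad |Z_{t_*}|\le C\Lambda^4R_\circ^2\,m/\tau^2 .\tag{7}$$
(If $b_{t_*}=1$, then $Z_{t_*}$ is empty.)

Start with $g^{-1}=0$ and $Z_{-1}=[m]$. We construct grid-valued vectors $g^t$ such that
$$|g^t_i-f_i|\le(t+2)\tau\qquad\text{for }i\notin Z_t.\tag{8}$$
Each $g^t$ will be determined by $g^{t-1}$ and a short message.

Let $h$ equal $g^{t-1}$ outside $Z_{t-1}$, and equal $f$ rounded to the grid on $Z_{t-1}$. Then $|h_j-f_j|\le(t+1)\tau$ for every $j$. Put $H_i(x)=\sum_jP^t_{ij}\mathbb 1\{h_j\le x\}$.

Let $C_1$ be a large constant. Form $Q$ by keeping each point of $Z_{t-1}$ independently with probability $\pi=1\wedge C_1\Lambda/b_t$, and set
$$\widehat H_i(x)=\sum_jP^t_{ij}\mathbb 1\{g^{t-1}_j\le x\}+\frac1\pi\sum_{j\in Q}P^t_{ij}\big(\mathbb 1\{h_j\le x\}-\mathbb 1\{g^{t-1}_j\le x\}\big).$$
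This has mean $H_i(x)$, and equals it if $\pi=1$. If $\pi<1$, each random term and the total variance are at most $1/(C_1\Lambda)$. By Bernstein's inequality and a union bound, with probability greater than $1/2$ we have $|\widehat H_i(x)-H_i(x)|<1/4$ for all $i$ and all grid points $x$. Also $|Q|\le2\pi|Z_{t-1}|$ with probability at least $1/2$. Fix a set $Q$ with both properties.

The message is $Q$ together with the values of $h$ on $Q$. With $g^{t-1}$, it determines $\widehat H$. Let $g^t_i$ be the smallest grid point $x$ with $\widehat H_i(x)\ge1/2$. It exists because $\widehat H_i(1)=1$.

For $i\notin Z_t$, row $i$ of $P^t$ puts weight at least $3/4$ on indices $j$ with $|h_j-f_i|\le(t+2)\tau$. So $\widehat H_i<1/2$ at grid points below $f_i-(t+2)\tau$, and $\widehat H_i>1/2$ at the largest grid point not exceeding $f_i+(t+2)\tau$. This proves (8).

We count the messages. For $t=0$ we have $|Q|\le C\Lambda$. For $t\ge1$, (7) gives $|Q|\le C\Lambda^5NR_\circ^2$, and by (4) this bound also covers $t=0$. A point and its value take $O(\Lambda)$ bits, and there are at most $\Lambda^2$ pairs $(\tau,t)$. Put two vectors in the same cell when all their messages agree. The number of cells is then as claimed.

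Two vectors $f,f'$ in one cell have the same $g^{t_*}$ for each $\tau\in\mathcal T$. By (7) and (8), the fraction of indices with $|f_i-f'_i|>2\Lambda\tau$ is at most $C\Lambda^4R_\circ^2/\tau^2$. Since $\min\mathcal T<2N^{-1/2}$, summing over dyadic ranges gives
$$|f-f'|_2^2\le\frac{16\Lambda^2}N+\sum_{\tau\in\mathcal T}(4\Lambda\tau)^2\,\frac{C\Lambda^4R_\circ^2}{\tau^2}\le C\Lambda^7R_\circ^2 .\qquad∎$$

### C.3. From Vectors to Matrices

Let $X$ be as in Theorem 1 and put $x_i=X_{i:}/\sqrt n$, so that $\|x_i\|\le1$. Take $J=\lceil2\Lambda\rceil$ independent standard Gaussian vectors $\zeta_k\in\mathbb R^n$. For a fixed $y\ne0$, the inequalities
$$\tfrac12\|y\|\le\max_k|\langle\zeta_k,y\rangle|\le3\sqrt\Lambda\,\|y\|$$
fail with probability at most $2^{-J}+2Je^{-9\Lambda/2}<m^{-2}$. Fix a draw for which they hold for all the vectors $x_i$ and $x_i-x_j$. Define $f^k_i=\langle\zeta_k,x_i\rangle/(3\sqrt\Lambda)$. Then $|f^k_i|\le1$ and
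$$\max_k|f^k_i-f^k_j|\le\|x_i-x_j\|\le6\sqrt\Lambda\max_k|f^k_i-f^k_j| .\tag{9}$$
In particular, $f^k\in\mathcal K$.

The *type* of $X$ is the sequence of cells of $f^1,\dots,f^J$ in Lemma 8. For each type that occurs, choose one matrix $X'$ of that type and a set $F$ with $|F|\le s$ and $\mathcal E_1^F(X')\le S$. Let $\mathcal F_1$ be the family of these sets. Then $\log|\mathcal F_1|\le C\Lambda^9NR_\circ^2$.

Given $X$, let $(X',F)$ represent its type. Put $\beta_i=\max_k|f^k_i-f'^k_i|$. By Lemma 8, and by (9) applied to both matrices,
$$|\beta|_2^2\le C\Lambda^8R_\circ^2,\qquad\|x_i-x_j\|\le6\sqrt\Lambda\,\big(\|x'_i-x'_j\|+\beta_i+\beta_j\big).\tag{10}$$

Scan the rows in nondecreasing order of $\beta_i$. Keep row $i$ if $\|x'_i-x'_j\|>\beta_i$ for every previously kept row $j$. Distinct kept rows satisfy $\|x'_i-x'_j\|>\beta_i\vee\beta_j$. By (10), the map $x'_i\mapsto x_i$ is therefore $18\sqrt\Lambda$-Lipschitz on the kept rows.

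Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Let $\Psi$ be such an extension, and let $\widetilde X$ have rows $\sqrt n\,\Psi(x'_i)$.

Every row $i$ has a kept row $j$, possibly itself, with $\|x'_i-x'_j\|\le\beta_i$ and $\beta_j\le\beta_i$. Hence
$$\|x_i-\Psi(x'_i)\|\le\|x_i-x_j\|+\|\Psi(x'_j)-\Psi(x'_i)\|\le36\sqrt\Lambda\,\beta_i .$$
It follows that
$$|X-\widetilde X|_2^2\le C\Lambda^9R_\circ^2,\qquad\mathcal E_1^F(\widetilde X)\le324\Lambda S .$$

If $S>0$, then $\mathcal A_FX$ minimizes $|X-Z|_2^2+(\Lambda^8R_\circ^2/S)\,\mathcal E_1^F(Z)$ over $Z$. Comparison with $Z=\widetilde X$ bounds the minimum by $C\Lambda^9R_\circ^2$, which gives both claims. If $S=0$, then $\mathcal A_FX$ is the matrix of zero energy nearest to $X$, and the same comparison applies. The argument for the columns is identical. ∎

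## D. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The inequality $R_\circ\le R$ is immediate. For the upper bound, let $(F_1,F_2)$ be the pair that Theorem 1 assigns to $X_\star$, and put $\overline X=\mathcal A_{F_1}X_\star\mathcal B_{F_2}$.

Both filters are doubly stochastic, so they have operator norm at most one. Thus $\overline X$ has rank at most $r$ and entries in $[-1,1]$, and
$$|X_\star-\overline X|_2\le|X_\star-\mathcal A_{F_1}X_\star|_2+|X_\star-X_\star\mathcal B_{F_2}|_2\le C\Lambda^{9/2}R_\circ .$$
Filtering on one side does not increase the energy on the other side. Hence $\mathcal E_a^{F_a}(\overline X)\le C_0\Lambda S_a$, and so $\kappa\overline X\in\mathcal X(F_1,F_2)$.

Suppose first that training data are unlimited. The synthetic observations for this pair are then independent and identically distributed. Their positions are uniform, by double stochasticity. Their conditional mean at $(i',j')$ is
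$$\kappa\sum_{i,j}(\mathcal A_{F_1})_{i'i}(X_\star)_{ij}(\mathcal B_{F_2})_{jj'}=\kappa\overline X_{i'j'}.$$
They therefore follow model (1) for the matrix $\kappa\overline X$.

Since $\kappa\le1/4$, Hoeffding's inequality shows that the actual training data run out with probability at most $e^{-N/8}$. By (4), the candidate $Z$ for this pair satisfies
$$\mathbb E|Z-\overline X|_2^2\le2R_\circ^2/\kappa^2+4e^{-N/8}\le C\Lambda R_\circ^2 .$$

Condition on all the candidates and apply Lemma 4 with uniform weights. This gives
$$\mathbb E|\widehat X-X_\star|_2^2\le C\,\mathbb E|Z-X_\star|_2^2+\frac{C(1+\log|\mathcal F_1|+\log|\mathcal F_2|)}N\le C\Lambda^9R_\circ^2 .\qquad∎$$

*Proof of Corollary 1.* Fix $F_1,F_2$, and let $(U_a,k_a)$ attain $\Phi_a=\Phi(G_a-F_a,S_a)$. Let $\Pi_a$ project onto the first $k_a$ Laplacian eigenvectors of $(G_a-F_a)[U_a]$, extended by zero. Then
$$|X_\star-\Pi_1X_\star|_2^2\le1-\frac{|U_1|}m+\frac{S_1}{m\lambda_{k_1+1}},$$
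and similarly for the columns. So $|X_\star-\Pi_1X_\star\Pi_2|_2^2\le\Phi_1+\Phi_2$.

The matrix $\Pi_1X_\star\Pi_2$ has rank at most $r$ and lies in the $|\cdot|_2$-unit ball of a known copy of $\mathbb R^{k_1\times k_2}$. The matrices of rank at most $r$ on the unit sphere have a $\delta$-net of size $(9/\delta)^{r(k_1+k_2+1)}$ (Candès and Plan 2011, Lemma 3.1). Those in the ball therefore have an $N^{-1/2}$-net whose log-size is at most $C\Lambda r(k_1+k_2)$.

Clip the net and apply Lemma 4. The mean squared error is at most $C\Lambda(\Phi_1+\Phi_2)$. Maximize over $F_1,F_2$ and apply Theorem 2. ∎

## E. Proof of Theorem 3

*Revealed edges.* Let $A$ and $B$ average over the components of $G_1-F_1$ and $G_2-F_2$, so that $AX_\star B^T=X_\star$. Put a vertex in the class of scale $b$ if its component has size in $[b,2b)$, and perform Step 4 of Algorithm 2.

By Lemma 5, block $(I,J)$ contributes at most $C\Lambda(|I|/b_1+|J|/b_2)/N$ to the mean squared error. Each side has at most $2k+1$ components and at most $\Lambda$ classes. Summing over the blocks gives $C\Lambda^2k/m^2$.

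*Hidden edges.* Given a graph on $2m$ vertices, let $Z\in\{0,1\}^{m\times m}$ record the edges between its two halves. Put $T=\lceil\Lambda\rceil$ and $q=2^{-1/T}$. Replace each $Z_{ij}$ by $T$ bits, independently over $(i,j)$:

- If $Z_{ij}=1$, all the bits are $1$.
- If $Z_{ij}=0$, they are independent Bernoulli$(q)$ bits conditioned on not all being $1$.

Since $q^T=1/2$, a fair bit $Z_{ij}$ produces exactly $T$ independent Bernoulli$(q)$ bits.

Draw $N=m^2$ uniform positions. At each, output the next unused bit of that position minus $q$. Some position is drawn more than $T$ times with probability at most $m^2/T!=o(1)$. Working to polynomial precision changes the law of the bits by another $o(1)$ in total variation.

Up to these errors, the output follows model (1). Without a clique, $X_\star=0$. Given a clique that meets the two halves in $I$ and $J$, we have $X_\star=(1-q)\mathbf 1_I\mathbf 1_J^T$. This matrix has rank at most one, and at most $2k$ edges of each path join unequal rows or columns. Both matrices therefore belong to the model of the theorem.

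With probability tending to one, $|I|,|J|\ge k/3$. In that case
$$|X_\star|_2\ge\delta:=\frac{(1-q)k}{3m}\ge\frac{ck}{\Lambda m}.$$
Suppose a polynomial-time estimator had worst-case RMSE $o(k/(\Lambda m))$. By Markov's inequality, the test $|\widehat X|_2>\delta/2$ would detect the clique with error probabilities tending to zero. This contradicts the conjecture. ∎

## F. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* We first bound the error by $\Theta(\epsilon)$, and then bound $\Theta(\epsilon)$ by the oracle error.

**1. The error of the estimator.** Fix $\epsilon\in\mathcal T$ and $\ell^*\in\mathcal D_1$, and put $\eta=2/\sqrt T$. As in Zinkevich (2003), nonexpansiveness of the projection gives
$$\|\ell^{t+1}-\ell^*\|^2\le\|\ell^t-\ell^*\|^2+2\eta\langle z^t,\ell^t-\ell^*\rangle+\eta^2\|z^t\|^2 .$$
We have $\|z^t\|^2\le|E_1|$ and $\|\ell^1-\ell^*\|^2\le4|E_1|$. Summing over $t$ and using Proposition 1,
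$$\frac1T\sum_t\langle z^t,\ell^*\rangle\le\Lambda\epsilon+\frac{2|E_1|}{\sqrt T}\le(\Lambda+1)\epsilon .$$
The same holds for the columns. Since $A$ has column sums at most $2$, Proposition 1 yields
$$\mathbb E|X_\star-AX_\star B^T|_1\le\mathbb E|X_\star-AX_\star|_1+2\,\mathbb E|X_\star-X_\star B^T|_1\le6(\Lambda+1)\epsilon .$$

By Lemma 5 and the Cauchy–Schwarz inequality, each block contributes at most $C\sqrt\Lambda\,W(\epsilon)$ to $\mathbb E|\widehat X-AX_\star B^T|_1$. There are at most $\Lambda^2$ blocks. So the MAE is at most $C\Theta(\epsilon)$. It is also at most $2$, which proves the bound $C\Theta_*$.

**2. A lower bound for the oracle.** We claim that, for a universal $c_1>0$ and every $\epsilon\in\mathcal T$,
$$M_\circ\ge c_1\min\{\epsilon/\Lambda,\ W(\epsilon)\}.\tag{11}$$

Let the classes $I,J$, of scales $b_1,b_2$, attain $W(\epsilon)$. Let $\ell_1\in\mathcal D_1$ and $\ell_2\in\mathcal D_2$ be the lengths that produced them. Suppose the first processed row of $I$ was chosen when $k_1$ rows remained, so that $k_1\ge|I|$. That row had the largest ball. Hence all $k_1$ remaining rows satisfy $|\mathbb B(i,\epsilon m/k_1)|<2b_1$.

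Lemma 2 gives a bump family $(\phi_a)$ with mass $\mu_1\ge k_1/2$ and supports of size at most $2b_1$. On every edge it satisfies
$$\sum_a|\phi_a(u)-\phi_a(v)|\le\frac{4\Lambda k_1}{\epsilon m}\,\ell_1(uv)\le\frac{8\Lambda\mu_1}{\epsilon m}\,\ell_1(uv).\tag{12}$$
Construct $(\psi_{a'})$ on the columns in the same way. Put $\mu=\mu_1\mu_2/(mn)$ and
$$\alpha=\min\Big\{\frac{\sigma(\mu_1,b_1,\mu_2,b_2)}4,\ \frac\epsilon{8\Lambda\mu}\Big\}.$$
Every matrix $X=\alpha\sum\pm\phi_a\psi_{a'}^T$ satisfies
$$|X_{u:}-X_{v:}|_1\le\alpha\frac{\mu_2}n\sum_a|\phi_a(u)-\phi_a(v)|\le\ell_1(uv),$$
and likewise for the columns. Those of rank at most $r$ thus lie in $\mathcal Y(\ell_1,\ell_2)$, and Lemma 6 gives $M_\circ\ge c\alpha\mu$. The monotonicity properties of (3) give $\omega(\mu_1,b_1,\mu_2,b_2)\ge W(\epsilon)/4$. This proves (11).

**3. Combination.** If $\Lambda M_\circ/c_1\ge1$, the bound on $\Theta_*$ is trivial. Otherwise let $\epsilon$ be the smallest element of $\mathcal T$ greater than $\Lambda M_\circ/c_1$. By (4), $\epsilon\le C\Lambda M_\circ$. By (11), $W(\epsilon)\le M_\circ/c_1$. Hence $\Theta(\epsilon)\le C\Lambda^{5/2}M_\circ$. ∎

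*Proof of Corollary 2.* Fix $\epsilon\in\mathcal T$ and put $\gamma=\epsilon/(8\Lambda)$. Take the bump families from Part 2 above. Since $\|\ell_1\|_1\le2s_1$ and $k_1\le m$, the left side of (12) sums to at most $s_1/\gamma$ over the edges.

Averaging over $\theta\in[0,1)$, we find a level at which the sets $\{\phi_a>\theta\}$ have at most $s_1/\gamma$ boundary edges in total. These sets are disjoint, have size at most $2b_1$, and cover at least $k_1/2$ rows. There are two cases.

- If $b_1\le\gamma k_1/8$, Lemma 3 selects sets with at most $s_1$ boundary edges in total and total size $\mu_1'\ge\gamma k_1/4$. We use their indicators and put $b_1'=b_1$.
- Otherwise we use the single function $\mathbf 1$, which has no boundary, and put $\mu_1'=b_1'=m$. In this case $k_1^2/b_1\le8m/\gamma$.

In both cases, (3) gives
$$\omega(\mu_1',b_1',\cdot,\cdot)\ge(\gamma/4)\,\omega(k_1,b_1,\cdot,\cdot)$$
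for all values of the last two arguments. In the first case this follows from monotonicity. In the second, use the identity
$$k_1^2\sigma^2=\min\Big\{k_1^2,\ \frac{k_1^2/b_1}{pb_2},\ \frac rp\Big(\frac{k_1}{b_2}+\frac{k_1^2/b_1}{k_2}\Big)\Big\}.$$
Its right side is at most $8/\gamma$ times its value at $k_1=b_1=m$, and $\sqrt{\gamma/8}\ge\gamma/4$.

Treat the columns in the same way, and let $F_a$ be the boundary edges of the chosen sets. The matrices of Lemma 6 then lie in $\mathcal X(F_1,F_2)$. Since MAE is at most RMSE, we obtain $R_\circ\ge c\gamma^2W(\epsilon)$. Therefore
$$\Theta(\epsilon)\le\Lambda\epsilon+C\Lambda^{9/2}R_\circ/\epsilon^2 .$$
Take the smallest $\epsilon\in\mathcal T$ with $\epsilon\ge\Lambda R_\circ^{1/3}$ and apply Theorem 4, using (4). If there is no such $\epsilon$, the claim is trivial. ∎

## Proofs of Technical Lemmas

**Proof of Lemma 1.** Take $Y_t\in\{-1,1\}$. For $|x|\le1/2$, the Kullback–Leibler divergence between the laws with means $x$ and $-x$ is $x\log\frac{1+x}{1-x}\le4x^2$. So two sample laws that differ only in the sign of $\Delta_k$ have divergence at most $4N|\Delta_k|_2^2\le4$.

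Any two laws satisfy $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov 2009, Lemma 2.6). On the support of $\Delta_k$, the losses of any estimate under the two signs add up to at least $2|\Delta_k|_q^q$. Average over all signs and sum over $k$. ∎

**Proof of Lemma 2.** Put $\delta=\rho/\Lambda$, and let $U$ initially consist of the $k$ given points. While $U$ is nonempty, pick $i\in U$ and let $h\ge0$ be the least integer with
$$|U\cap\mathbb B(i,(h+1)\delta)|\le2|U\cap\mathbb B(i,h\delta)|.$$
Then $2^h\le m$, so $h+1\le\Lambda$. Create the set $U_a=U\cap\mathbb B(i,h\delta)$ and remove $\mathbb B(i,(h+1)\delta)$ from $U$.

The sets $U_a$ cover at least $k/2$ points and are more than $\delta$ apart. Define $\phi_a=(1-2d(\cdot,U_a)/\delta)_+$. The supports are disjoint, and each lies in a ball $\mathbb B(i,\rho)$ around one of the given points. Each $\phi_a$ is $(2/\delta)$-Lipschitz, and at most two of them are nonzero on $\{u,v\}$. ∎

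**Proof of Lemma 3.** If the total cost is at most $1$, take all the items. Otherwise sort them by increasing ratio of cost to weight, and consider the shortest prefix of cost greater than $1$. Its ratio is at most $\Gamma/w$, so its weight exceeds $w/\Gamma$. Remove its last item. ∎

**Proof of Lemma 4.** The variable $(Y_t-(Z_k)_{i_tj_t})^2-(Y_t-(X_\star)_{i_tj_t})^2$ is bounded by $4$ in absolute value. It has mean $\delta_k=|Z_k-X_\star|_2^2$ and second moment at most $16\delta_k$. Let $\hat\delta_k$ be its sample average.

By Bernstein's inequality and a union bound, with probability at least $1-2e^{-x}$ every $k$ satisfies
$$|\hat\delta_k-\delta_k|\le\delta_k/2+C(x+\log(1/\pi_k))/N.$$
Use this constant $C$ in the penalty. On this event, $\delta_{\hat k}\le3\delta_k+4C(x+\log(1/\pi_k))/N$ for every $k$. Integrate over $x$. ∎

**Proof of Lemma 5.** Let $A_I,B_J$ be the row submatrices, and put $K_1=|I|/b_1$ and $K_2=|J|/b_2$. The assumptions give
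$$\|A_I\|_{\rm op}^2\le2,\qquad\|A_I\|_F^2\le2K_1,\qquad\|A_Ie_i\|^2\le4/b_1,$$
and likewise for $B_J$.

The noise $\Xi=A_I(\widehat Y-X_\star)B_J^T$ is the centered sum of the $N$ independent matrices $p^{-1}Y_t(A_Ie_{i_t})(B_Je_{j_t})^T$. Hence
$$\mathbb E\|\Xi\|_F^2\le\|A_I\|_F^2\|B_J\|_F^2/p\le4K_1K_2/p .$$
Each centered term has operator norm at most $\beta=8/(p\sqrt{b_1b_2})$. Also $\|\mathbb E\,\Xi\Xi^T\|_{\rm op}\le\|A_I\|_{\rm op}^2\|B_J\|_F^2/p$, and symmetrically for $\Xi^T\Xi$. Both are at most $\nu=4(K_1+K_2)/p$.

The matrix Bernstein inequality (Tropp 2012, Theorem 1.6) gives
$$\Pr(\|\Xi\|_{\rm op}\ge x)\le(m+n)\exp\Big(-\frac{x^2/2}{\nu+\beta x/3}\Big).$$
Integrating, $\mathbb E\|\Xi\|_{\rm op}^2\le C(\Lambda\nu+\Lambda^2\beta^2)$.

The target has rank at most $r$. So the top-$r$ SVD is within $2\|\Xi\|_F$ of it in Frobenius norm and within $2\|\Xi\|_{\rm op}$ in operator norm. The difference has rank at most $2r$, so its squared Frobenius norm is at most $\min\{4\|\Xi\|_F^2,\,8r\|\Xi\|_{\rm op}^2\}$. Clipping does not increase the error, and bounds it by $2$ in each entry.

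Put $q=pb_1b_2$ and $y=(r/q)(K_1^{-1}+K_2^{-1})$. Then $r/(q^2K_1K_2)\le y^2$. Dividing by $|I||J|=K_1K_2b_1b_2$, the mean squared error per entry is at most
$$C\min\{1,\ 1/q,\ \Lambda y+\Lambda^2y^2\}\le C\Lambda\min\{1,1/q,y\}=C\Lambda\sigma^2 .\qquad∎$$

**Proof of Lemma 6.** By symmetry, assume $\mu_2b_1\le\mu_1b_2$. Then
$$\sigma^2\le\min\Big\{\frac1{pb_1b_2},\ \frac{2r}{p\mu_2b_1}\Big\}.$$
Distribute the column bumps among $r$ groups, always adding the next bump to a group of least mass. The sum $\Psi_g$ of group $g$ then has mass at most $\mu_2/r+2b_2$.

The matrices $\Delta_{ag}=\alpha\phi_a\Psi_g^T$ have disjoint supports and entries at most $1/4$. All their signed sums have rank at most $r$ and are of the stated form. Moreover,
$$N|\Delta_{ag}|_2^2\le p\alpha^2\cdot2b_1(\mu_2/r+2b_2)\le8\alpha^2/\sigma^2\le1 .$$
Lemma 1 with $q=1$ gives the bound $c\sum_{a,g}|\Delta_{ag}|_1=c\alpha\mu_1\mu_2/(mn)$. ∎
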